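\documentclass{article}

\usepackage{fullpage,times,hyperref}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition}{Definition}

\def\wh{\widehat}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rec{\mathsf{R}}

\DeclareMathOperator{\sperr}{sperr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Compressed Multi-Label Prediction via an Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret guarantee of Hsu, Kakade,
Langford, and Zhang for multi-label prediction via compressed sensing.
Its hard step is a theorem on Orthogonal Matching Pursuit: for a matrix of
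coherence at most $0.1/k$, the squared error after $2k$ steps is at most $23$
times that of the best $k$-sparse fit.
We derive this from one $\ell_1$ estimate and a count of columns.
Under the same hypothesis, the argument replaces $23$ with the optimal
constant $1$.
We also shorten the passage from sparse regression to reconstruction.
\end{abstract}

\section{Introduction}

Suppose each image in a collection carries a handful of tags from a very large
vocabulary.
Hsu, Kakade, Langford, and Zhang~\cite{hklz09} proposed learning to predict a
few linear measurements of the tag vector, and then decoding the prediction
with a sparse reconstruction algorithm such as Orthogonal Matching Pursuit
(OMP).
Their main guarantee (Theorem~3 of~\cite{hklz09}) bounds the error of the
decoded labels in terms of the error of the predicted measurements.

That bound is an average of pointwise guarantees for the decoder, so its
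content lies in the two theorems that supply these.
Theorem~1 of~\cite{hklz09} shows that a good sparse fit to the measurements is
a good reconstruction.
Theorem~2, which takes most of the work, shows that OMP finds such a fit.
We prove all three from scratch and keep their numbering.
The separate result of~\cite{hklz09} on linear prediction is not treated here.

\noindent {\bf Exchanging columns.}
To compare the $2k$ columns chosen by OMP with a set $S$ of $k$ columns, we
turn $S$ into the chosen set.
We add the columns of OMP in order, and pause once to delete the members of $S$
that have not yet been chosen.
The pause comes at the step where OMP's selected correlation is smallest.
There, deleting a column costs at most twice what any addition gains.
Since the set grows from $k$ columns to $2k$, there are at least two additions
for each deletion, so the final error is no larger than the initial one.

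\noindent {\bf Our contributions.}
\begin{enumerate}
\item A proof of the OMP theorem from one short lemma and the count above.
The proof in~\cite{hklz09} uses a second run of OMP started at the competing
vector, a lemma locating a slow step in that run, an eigenvalue bound, a
first-exit time, and a quadratic inequality closed by a ten-line chain of
estimates.
None of these is needed here.

\item The optimal constant in that theorem: $2k$ steps of OMP fit at least as
well as every $k$-sparse vector.
We do not know of an earlier proof of this.

\item A proof of the reconstruction theorem in which Jensen's inequality
replaces the decomposition of a vector into sorted blocks.
\end{enumerate}

\noindent {\bf Prior work.}
For coherence $O(1/k)$, Gilbert, Muthukrishnan, and Strauss~\cite{gms03} and
Tropp~\cite{tropp04} showed that $k$ steps of OMP come within a factor $O(k)$
of the best $k$-sparse squared error.
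Donoho, Elad, and Temlyakov~\cite{det07} obtained a constant factor with about
$k \log k$ steps and smaller coherence.
Besides~\cite{hklz09}, the closest work is that of Livshitz~\cite{livshitz12},
whose arXiv version proves the factor $9$ for $2k$ steps and coherence $0.05/k$
through eleven lemmas.
Analyses under the weaker restricted isometry
property~\cite{zhang11,ws16,cdd17}, including the simplified one of Cohen,
Dahmen, and DeVore, use more than $2k$ steps and so do not give the theorem
considered here.

Several of our ingredients have precedents.
Comparing the OMP residual with the least-squares residual on a larger set of
columns is central to~\cite{tropp04}.
Livshitz credits each selection outside $S$ with a gain proportional to its
squared correlation, as we do.
He then follows individual coefficients through the run and proves that the
correlations are nearly monotone; deleting at the smallest correlation removes
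both tasks.
Weighing additions against deletions is familiar from forward-backward and
local search methods~\cite{zhang08,ssz10,as20}.
Those algorithms carry out the deletions, whereas ours occur only in the
analysis.
Finally, Lemma~\ref{lem:maurey} is a variant of a bound of Needell and
Tropp~\cite{nt09}.
We prove it by Maurey's empirical method~\cite{pisier81}, in the manner of
Oliveira's transfer principle~\cite[Lemma~5.1]{oliveira13}, and claim no
novelty for it.

\section{Preliminaries}

Examples $(x,y)$ are drawn from a distribution on $\X \times \R^d$.
We call $y$ \emph{$k$-sparse} when $|\supp(y)| \leq k$.
Let $y_{(1:k)}$ be obtained from $y$ by keeping $k$ entries of largest
magnitude and zeroing the rest.
The \emph{sparsity error} of $y$ is
\[
\sperr(k,y) \ = \ \|y - y_{(1:k)}\|_2^2 + \frac1k \|y - y_{(1:k)}\|_1^2 .
\]
Throughout, $A \in \R^{m \times d}$ has non-zero columns $a_1,\ldots,a_d$.

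\section{Learning and Prediction}

The reduction of~\cite{hklz09} trains a predictor $H:\X\to\R^m$ on the
compressed examples $(x,Ay)$.
On a new point it outputs $F(x) = \rec(k,A,H(x))$, where the decoder $\rec$
meets the following specification.

\begin{definition}
Let $(\A_k)_{k \geq 1}$ be families of matrices with $d$ columns.
An algorithm $\rec$ is \emph{valid} for these families, with \emph{output
sparsity} $f$ and \emph{regret factors} $C_1,C_2$, if for all $k$, all
$A \in \A_k$, and all $h$, the vector $\wh y = \rec(k,A,h)$ is $f(k)$-sparse
and
\begin{equation} \label{eq:valid}
\|\wh y - y\|_2^2 \ \leq \ C_1 \|h - Ay\|_2^2 + C_2 \sperr(k,y)
\qquad \forall y \in \R^d .
\end{equation}
\end{definition}

\section{Algorithms}

\subsection{Compression Functions}

We use two standard conditions on $A$.
For $0 < \delta < 1$, the matrix is \emph{$(k,\delta)$-RIP} if
$\bigl| \|Az\|_2^2 - \|z\|_2^2 \bigr| \leq \delta \|z\|_2^2$ whenever $z$ is
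$k$-sparse.
Its \emph{coherence} is
\[
\mu(A) \ = \ \max_{i \neq j} \frac{|a_i^\top a_j|}{\|a_i\|_2 \|a_j\|_2} .
\]

\subsection{Reconstruction Algorithms}

For RIP matrices, validity reduces to fitting $h$ well.

\begin{theorem} \label{thm:recon}
Let $\A_k$ consist of the $(k+f(k),\delta)$-RIP matrices.
Suppose that for all $A \in \A_k$ and all $h$, the vector
$\wh y = \rec(k,A,h)$ is $f(k)$-sparse and
\[
\|A\wh y - h\|_2^2 \ \leq \ C \|Ay_{(1:k)} - h\|_2^2
\qquad \forall y \in \R^d .
\]
Then $\rec$ is valid with regret factors
\[
C_1 = 2C_0^2, \qquad C_2 = 2\bigl(1 + C_0\sqrt{1+\delta}\bigr)^2,
\qquad \text{where } C_0 = \frac{1+\sqrt C}{\sqrt{1-\delta}} .
\]
\end{theorem}

This $C_1$ is the one in~\cite{hklz09}.
Since $(1+\delta)(1-\delta) \leq 1$, this $C_2$ is at most half of the value
$4(1+(1+\sqrt C)/(1-\delta))^2$ given there.

\noindent {\bf Orthogonal Matching Pursuit.}
OMP maintains a set $J$ of columns, initially empty, and a least-squares fit
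$\wh y$ to $h$ supported on $J$.
In each step it picks an index $j$ maximizing
$|a_j^\top (h - A\wh y)|/\|a_j\|_2$, with ties broken arbitrarily, adds $j$ to
$J$, and refits.

\begin{theorem} \label{thm:omp}
Let $\mu(A) \leq 0.1/k$ and $h \in \R^m$.
The vector $\wh y$ produced by $2k$ steps of OMP satisfies
\[
\|A\wh y - h\|_2^2 \ \leq \ \|Ay_{(1:k)} - h\|_2^2
\qquad \forall y \in \R^d .
\]
\end{theorem}

In~\cite{hklz09} the right side carries a factor $23$.
No constant below $1$ is possible: if $A = I_d$ and $h = y = (1,\ldots,1)$
with $d$ large, the two sides are $d-2k$ and $d-k$.

\section{Analysis}

The two theorems yield the guarantee for the whole reduction.

\begin{theorem}[Regret Transform] \label{thm:regret}
Let $\rec$ be valid for $(\A_k)$ with regret factors $C_1,C_2$.
For every $k$, $A \in \A_k$, and $H:\X\to\R^m$, the predictor
$F(x) = \rec(k,A,H(x))$ satisfies
\[
\E_x \|F(x) - \E[y|x]\|_2^2
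\ \leq \
C_1 \, \E_x \|H(x) - \E[Ay|x]\|_2^2 + C_2 \, \E_x \sperr(k,\E[y|x]) .
\]
In particular, if $A$ has unit columns, $\mu(A) \leq 0.1/k$, and $\rec$ is $2k$
steps of OMP, then this holds with $C_1 = 12$ and $C_2 = 28$.
\end{theorem}

The last assertion needs some normalization of $A$, because coherence is
invariant under scaling and~\eqref{eq:valid} is not.
Theorem~\ref{thm:omp} needs none.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:recon}}

\begin{lemma} \label{lem:maurey}
If $A$ is $(k,\delta)$-RIP, then
$\|Av\|_2^2 \leq (1+\delta)(\|v\|_2^2 + \|v\|_1^2/k)$ for every $v \in \R^d$.
\end{lemma}

\begin{proof}
Assume $v \neq 0$, and let $e_1,\ldots,e_d$ be the standard basis.
Let $Z$ be the average of $k$ independent random vectors, each equal to
$\|v\|_1 \sign(v_i) e_i$ with probability $|v_i|/\|v\|_1$.
Then $Z$ is $k$-sparse, $\E Z = v$, and
$\E\|Z\|_2^2 = \|v\|_2^2 + (\|v\|_1^2 - \|v\|_2^2)/k$.
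By Jensen's inequality,
$\|Av\|_2^2 \leq \E\|AZ\|_2^2 \leq (1+\delta)\,\E\|Z\|_2^2$.
\end{proof}

The rest is the triangle inequality, as in~\cite{hklz09}.
Write $y = z + v$ with $z = y_{(1:k)}$.
Since $\wh y - z$ is $(k+f(k))$-sparse,
\[
\|\wh y - z\|_2
\ \leq \ \frac{\|A\wh y - h\|_2 + \|h - Az\|_2}{\sqrt{1-\delta}}
\ \leq \ C_0 \|h - Az\|_2
\ \leq \ C_0 \|h - Ay\|_2 + C_0 \|Av\|_2 .
\]
We have $\|v\|_2^2 \leq \sperr(k,y)$, and the lemma gives
$\|Av\|_2^2 \leq (1+\delta)\sperr(k,y)$.
Hence
\[
\|\wh y - y\|_2
\ \leq \ \|\wh y - z\|_2 + \|v\|_2
\ \leq \ C_0 \|h - Ay\|_2
+ \bigl(1 + C_0\sqrt{1+\delta}\bigr) \sqrt{\sperr(k,y)} ,
\]
and~\eqref{eq:valid} follows from $(a+b)^2 \leq 2a^2 + 2b^2$. \qed

\subsection{Proof of Theorem~\ref{thm:omp}}

Rescaling columns preserves their spans, the coherence, and the choices of
OMP, so we take $\|a_i\|_2 = 1$ for all $i$.
For $T \subseteq \{1,\ldots,d\}$, let $r_T$ be the component of $h$ orthogonal
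to the span of $\{a_i : i \in T\}$, and put $\err(T) = \|r_T\|_2^2$.
The following lemma bounds the cost of deletions and the gain from an addition.

\begin{lemma} \label{lem:exchange}
Let $J \subseteq T$ with $|T| \leq 3k$ and $p = |T \setminus J| \leq k$.
Let $j$ maximize $|a_j^\top r_J|$, and let $c$ be the maximum.
Then
\begin{enumerate}
\item[(a)] $\err(J) \leq \err(T) + \frac{10}{7} p c^2$;
\item[(b)] if $j \notin T$, then
$\err(T \cup \{j\}) \leq \err(T) - \frac57 c^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_J = r_T + Au$ with $\supp(u) \subseteq T$.
The coherence bound gives
\begin{equation} \label{eq:coherence}
|a_i^\top Au - u_i| \ \leq \ \frac{0.1}{k} \|u\|_1
\qquad \text{for every } i .
\end{equation}
For $i \in T$ we have $a_i^\top Au = a_i^\top r_J$.
This is zero if $i \in J$, and at most $c$ in magnitude for the other $p$
indices.
Summing~\eqref{eq:coherence} over $i \in T$ therefore gives
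$\|u\|_1 \leq pc + 0.3\|u\|_1$, that is,
\begin{equation} \label{eq:l1}
\|u\|_1 \ \leq \ \tfrac{10}{7} pc .
\end{equation}
Since $r_T \perp Au$, we get
$\err(J) - \err(T) = r_J^\top Au \leq c\|u\|_1$, which proves (a).

If $j \notin T$, then $u_j = 0$, so~\eqref{eq:coherence} and~\eqref{eq:l1} give
$|a_j^\top Au| \leq c/7$.
Thus $|a_j^\top r_T| \geq 6c/7$.
Subtracting from $r_T$ its component along $a_j$ lowers the squared error by
at least $\frac{36}{49}c^2 \geq \frac57 c^2$, which proves (b).
\end{proof}

Let $S = \supp(y_{(1:k)})$, and let $J_t$ be the set held by OMP after $t$
steps.
It suffices to show $\err(J_{2k}) \leq \err(S)$.
Let $c$ be the smallest of the selected correlations
$\|A^\top r_{J_t}\|_\infty$, $0 \leq t < 2k$, and let it occur at $t = \tau$.
If $c = 0$, then $r_{J_\tau}$ is orthogonal to every column, so OMP has already
reached the least possible error.
Otherwise each step selects a new column, and $|J_{2k}| = 2k$.

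Now pass from $S$ to $J_{2k}$ through the sets
\[
S = S \cup J_0, \quad S \cup J_1, \quad \ldots, \quad S \cup J_\tau,
\qquad J_\tau, \quad J_{\tau+1}, \quad \ldots, \quad J_{2k} .
\]
Lemma~\ref{lem:exchange} applies with $J = J_t$ and either $T = S \cup J_t$ or
$T = J_t$.
The move from $S \cup J_\tau$ to $J_\tau$ deletes some number $p \leq k$ of
columns, and by (a) it raises the error by at most $\frac{10}{7}pc^2$.
Every other move either changes nothing or adds the column that OMP selects.
By (b) and the minimality of $c$, each addition lowers the error by at least
$\frac57 c^2$.
Comparing the sizes of the first and last sets, the number of additions is
$2k - |S| + p \geq 2p$.
Therefore
\[
\err(J_{2k})
\ \leq \ \err(S) + \tfrac{10}{7} pc^2 - 2p \cdot \tfrac57 c^2
\ = \ \err(S) ,
\]
as required. \qed

\begin{remark}
Smaller coherence allows fewer steps.
If $1 \leq s \leq k$ and $\mu(A) \leq 0.1 s/k^2$, then the conclusion of
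Theorem~\ref{thm:omp} holds after $k+s$ steps.
Indeed, put $\epsilon = s/k$.
The same proof gives Lemma~\ref{lem:exchange} with $1/(1-0.3\epsilon)$ in place
of $\frac{10}{7}$ and $(1-0.4\epsilon)^2/(1-0.3\epsilon)^2$ in place of
$\frac57$.
There are now at least $s + p \geq (1+\epsilon)p$ additions, and these pay for
the deletions because
\[
(1+\epsilon)(1-0.4\epsilon)^2 - (1-0.3\epsilon)
\ = \ \epsilon\bigl(0.02 + 0.16(1-\epsilon)(3-\epsilon)\bigr) \ > \ 0 .
\]
\end{remark}

\subsection{Proof of Theorem~\ref{thm:regret}}

Apply~\eqref{eq:valid} to $h = H(x)$ and the vector $\E[y|x]$, use
$A\E[y|x] = \E[Ay|x]$, and average over $x$.
For the assertion about OMP, unit columns and $\mu(A) \leq 0.1/k$ give
\[
\bigl| \|Az\|_2^2 - \|z\|_2^2 \bigr|
\ \leq \ \mu(A) \|z\|_1^2 \ \leq \ 0.3 \|z\|_2^2
\]
for every $3k$-sparse $z$.
By Theorem~\ref{thm:omp}, the proof of Theorem~\ref{thm:recon} applies to this
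$A$ with $f(k) = 2k$, $\delta = 0.3$, and $C = 1$.
It yields~\eqref{eq:valid} with $C_1 = 80/7 < 12$ and
$C_2 = 2(1 + 2\sqrt{13/7})^2 < 28$. \qed

\end{document}
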